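\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\title{Pairwise Statistics Suffice:\\
Matrix-Valued Kernel Tests Match All Statistics of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy distances and maximum mean discrepancies examine the data two
observations at a time. We ask whether statistics that examine $k$
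observations at a time can be substantially more powerful, and show that they
cannot, once the kernel is allowed to be matrix-valued. Take any sample space
and any class of alternatives with bounded densities. Suppose that some
statistic of fixed order $k$, computed on $m$ observations, has a mean shift of
one null standard deviation under every alternative. Then for every $\eta>0$
there is a pairwise kernel, with values in matrices of size polynomial in $m$,
whose largest empirical eigenvalue gives a test of any prescribed level and
power from $O(m^{1+\eta})$ observations. A converse also holds, so the two
classes of statistics have the same sample complexity exponents. No smoothness,
convexity or symmetry of the alternatives is needed. The result covers
two-sample testing, independence testing and Gaussian signal detection. In the
last case it says that a spectral method with quadratic entries matches every
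polynomial of constant degree.
\end{abstract}

\section{Introduction}

The most widely used nonparametric tests for multivariate data are sums over
pairs of observations. Examples are the energy distance \citep{SR04}, distance
covariance \citep{SRB07} and the maximum mean discrepancy, or MMD
\citep{Gretton12}. \citet{SGSF12} showed that the first two are instances of
the third, so that designing such a test amounts to choosing a kernel. They
also found that this choice has a large effect on power. This raises a basic
question. When the kernel is chosen well, what is still lost by looking only at
pairs?

In nonparametric statistics the question has been studied one class of
alternatives at a time. Tests that aggregate or regularize kernels attain the
minimax rates over smoothness classes \citep{Schrab23,HSL24}, and can do so in
sub-quadratic time \citep{CPS26}. In the Gaussian model there are results for
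orthosymmetric convex constraints \citep{LN23,JP25}, and \citet{APV26} study
the detection radius of a general set. For general alternatives in high
dimensions, however, the minimax test may require a search of exponential size,
and is then the wrong benchmark for a practical procedure.

The usual benchmark for efficient procedures is the class of low-degree
polynomials \citep{HKPRSS17,KWB19}. For i.i.d.\ data we use its most generous
form: arbitrary sums of functions of $k$ observations \citep{BBHLS21}. This
class contains all U-statistics of order $k$, all moment and cumulant
statistics of that order, and counts of patterns among $k$ points. In
particular problems, much simpler statistics are known to do as well. Kikuchi
matrices suffice for tensor PCA \citep{WEM19,Hastings20}, and star counts for
planted subgraphs \citep{YZZ24}. \citet{HKPRSS17} show that for many planted
problems sum-of-squares algorithms can be replaced by spectral methods, but
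the degree of the matrix entries grows with that of the algorithm. We know of
no general reduction from order $k$ to order two.

We give such a reduction. We take an MMD whose kernel has values in symmetric
matrices, and use its largest eigenvalue as the test statistic. For every class
of alternatives with bounded densities, a statistic of fixed order $k$ can be
replaced by one of this kind, with matrices of polynomial size, at the cost of
an arbitrarily small power of the sample size. There are three consequences.
First, interactions among three or more observations never improve the sample
complexity exponent. Second, the search over kernels that achieves this can be
carried out exactly, by computing one eigenvalue. Third, a mean shift in a
low-order statistic always leads to a test with high power, although nothing is
assumed about the variance of that statistic under the alternative. The
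overhead is exponential in $k$, so the result is informative for
$k=o(\log m)$, where $m$ is the sample size.

Section~\ref{sec:def} defines the two classes of statistics, and
Section~\ref{sec:equiv} states their equivalence. The kernel is constructed in
Section~\ref{sec:kernel}. Section~\ref{sec:tests} turns it into two-sample and
independence tests, and Section~\ref{sec:gauss} treats the Gaussian model. All
proofs are in the Appendix.

\section{Definitions and Notation}\label{sec:def}

Throughout, $(\cZ,\omega)$ is an arbitrary probability space, densities are
taken with respect to $\omega$, and $\langle f,g\rangle=\int fg\,d\omega$. We
write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the norm of a vector,
and $\preceq$ for the positive semidefinite order.

\subsection{Statistics of Order $k$}

\begin{defn}[\textbf{Class of alternatives}]
A \emph{class of alternatives} is any nonempty set $\cF$ of measurable
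functions $f:\cZ\to[-1,1]$ with $\int f\,d\omega=0$.
\end{defn}

The two-sample problem for $\cF$ is to test $P=Q$ against the hypothesis that
the densities of $P$ and $Q$ differ by an element of $\cF$. We measure the
competing statistics on the easier problem in which $Q=\omega$ is known. Let
$\E_f$ denote expectation for i.i.d.\ observations with density $1+f$.

\begin{defn}[\textbf{Order-$k$ sample complexity}]\label{def:order}
A statistic $S(z_1,\dots,z_m)$ has \emph{order $k$} if it is a sum of square
integrable functions, each depending on at most $k$ observations. It
\emph{separates} $\cF$ if
\[
\E_0S=0,\qquad \E_0S^2\le1,\qquad \E_fS\ge1\quad\text{for all }f\in\cF.
\]
The least $m$ for which such a statistic exists is denoted by $m_k(\cF)$.
\end{defn}

A two-sample statistic of order $k$ that separates $(\omega,\omega)$ from all
pairs $((1+f)\omega,\omega)$ in this sense gives a statistic as above, by
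averaging over the second sample. It therefore needs at least $m_k(\cF)$
observations.

\subsection{Matrix-Valued Kernels}

\begin{defn}[\textbf{Matrix kernel and discrepancy}]
A \emph{matrix kernel of size $N$} is a bounded measurable map $K$ from
$\cZ\times\cZ$ to the symmetric $N\times N$ matrices, with $K(z,z')=K(z',z)$.
If the densities of $P$ and $Q$ differ by $f$, we put
\[
M_K(f)=\iint K(z,z')f(z)f(z')\,d\omega(z)\,d\omega(z'),\qquad
\gamma_K(f)=\lambda_{\max}\big(M_K(f)\big).
\]
\end{defn}

Given independent i.i.d.\ samples $Z_1,\dots,Z_n\sim P$ and
$W_1,\dots,W_n\sim Q$, an unbiased estimate of $M_K(f)$ is
\begin{equation}\label{eq:Mhat}
\widehat M_K=\frac1{n(n-1)}\sum_{i\ne j}
\big[K(Z_i,Z_j)+K(W_i,W_j)-K(Z_i,W_j)-K(W_i,Z_j)\big].
\end{equation}

\begin{example}
If $N=1$ and $K$ is positive definite, $\gamma_K$ is the squared MMD. If $N=1$
and $K=-\rho$ for a semimetric $\rho$, it is the energy distance. A diagonal
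$K$ gives the maximum of $N$ such statistics. In general, $\gamma_K$ is the
maximum of the discrepancies of the scalar kernels $v^\top K(z,z')v$ over unit
vectors $v$. This has the form of the generalized MMD of \citet{SFGLS09},
except that the scalar kernels need not be positive definite.
\end{example}

\begin{defn}[\textbf{Pairwise sample complexity}]
Let $\delta_n(K)=(\E\|\widehat M_K\|^2)^{1/2}$, computed under $P=Q=\omega$.
The kernel $K$ \emph{separates} $\cF$ at sample size $n\ge2$ if
$\gamma_K(f)>\delta_n(K)$ for all $f\in\cF$. The least $n$ at which some kernel
of size at most $N$ does so is denoted by $n_N(\cF)$.
\end{defn}

\section{Equivalence of Pairwise and Higher-Order Statistics}\label{sec:equiv}

Our main result bounds the pairwise sample complexity by that of any order.

\begin{thm}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$,
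with the following property. For every probability space, every class of
alternatives $\cF$ and every $k\ge1$ with $m=m_k(\cF)<\infty$,
\[
n_N(\cF)\le C^k\,m^{1+\eta},\qquad\text{where }N=(2m)^{Ck}.
\]
\end{thm}

Theorem~\ref{thm:test} below shows that the same kernel gives a powerful test
when both distributions are unknown. The reverse inequality follows by taking
the trace of a power, a standard device \citep[see][]{KWB19}.

\begin{prop}\label{prop:converse}
For every even $p\ge2$ and every $N$,
$m_{2p}(\cF)\le\lceil 2p\,N^{1/p}\,n_N(\cF)\rceil$.
\end{prop}

Choosing $\eta$ small in one direction and $p$ large in the other, we obtain
the equivalence.

\begin{cor}\label{cor:equiv}
Let $(\cF_d)_{d\ge2}$ be classes of alternatives on arbitrary probability
spaces, and let $a\ge0$. The following are equivalent.
\begin{enumerate}
\item For every $\epsilon>0$ there is a $k$ with
$m_k(\cF_d)=O(d^{a+\epsilon})$.
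\item For every $\epsilon>0$ there is a $c$ with
$n_{d^c}(\cF_d)=O(d^{a+\epsilon})$.
\end{enumerate}
\end{cor}

A single scalar kernel would not be enough.

\begin{example}
Let $\cF=\{b\chi_1,\dots,b\chi_d\}$, where $0<b\le1$ and the $\chi_i$ are
orthonormal, centred and $\pm1$-valued. The U-statistic with kernel
$\sum_i\chi_i^{\otimes k}$ has mean $b^k$ under each alternative and null
variance $d/\binom mk$. Hence $m_k(\cF)\le\lceil kd^{1/k}/b^2\rceil$. Now let
$K$ be scalar, and let $\sigma$ be its $L^2$ norm after centring. Bessel's
inequality gives $\min_i\gamma_K(b\chi_i)\le b^2\sigma/\sqrt d$, while
$\delta_n(K)\ge\sigma/n$ by \eqref{eq:sigma} in the Appendix. Hence
$n_1(\cF)\ge\sqrt d/b^2$.
\end{example}

\section{Constructing the Kernel}\label{sec:kernel}

The kernel is built from a prior on $\cF$. It acts on functions of the
alternative, graded by the spectrum of an operator associated with the prior.
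In this section we fix $k$, $m=m_k(\cF)<\infty$ and an integer $s\ge5$, and put
\[
\Gamma=4m^{1/s},\qquad j_i=k(4s)^i\quad(i\ge0).
\]

\subsection{An Equilibrium Prior}

For a finitely supported probability measure $\pi$ on $\cF$, let
$\psi_\pi(q)=(\E|\langle g,g'\rangle|^q)^{1/q}$, where $g,g'\sim\pi$ are
independent. We need a prior whose draws are weakly correlated with each other,
yet which correlates with every alternative on some scale. Minimizing a
suitable energy provides one.

\begin{lem}\label{lem:prior}
There are a finitely supported prior $\pi$ on $\cF$ and a number
$\ell_0\ge\Gamma^{-s}$ such that, with $\ell_i=\Gamma^i\ell_0$:
\begin{enumerate}
\item $\psi_\pi(2j_{i+1})\le2\Gamma\ell_i$ for $0\le i\le s$;
\item every $f\in\cF$ has an index $i\le s$ with $\ell_i\le1$ and
\begin{equation}\label{eq:seen}
\int\langle f,g\rangle^{2j_i}\,d\pi(g)\ge\ell_i^{2j_i}.
\end{equation}
\end{enumerate}
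\end{lem}

\subsection{The Commutator Kernel}

Let $\cH=L^2(\pi)$, a finite-dimensional space. For $z\in\cZ$, let $F_z$ be the
operator on $\cH$ of multiplication by $g\mapsto g(z)$. For $f\in\cF$, let
$X_f=\int f(z)F_z\,d\omega(z)$, which is multiplication by
$g\mapsto\langle f,g\rangle$. All these operators are self-adjoint contractions,
and they commute. Define
\[
\cL(A)=\int F_zAF_z\,d\omega(z).
\]
The map $\cL$ preserves the order $\preceq$, and $\cL(I)\preceq I$. Let $G_q$ be
the integral operator on $\cH$ with kernel $\langle g,g'\rangle^q$. Then
$G_q\succeq0$, $\cL(G_q)=G_{q+1}$, $\|G_0\|_{\HS}=1$, and
$\|G_q\|_{\HS}=\psi_\pi(2q)^q$ for $q\ge1$.

Fix an index $i\le s$ with $\ell_i\le1$. Write $\ell=\ell_i$ and $j=j_i$, and
put
\[
L=2\Gamma^2\ell,\qquad H=3sj,\qquad R=\sum_{q=0}^{4sj-1}L^{-q}G_q .
\]
By Lemma~\ref{lem:prior},
\begin{equation}\label{eq:decay}
L^{-q}\|G_q\|_{\HS}\le\Gamma^{-q}\qquad(0\le q\le4sj),
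\end{equation}
so $\|R\|_{\HS}\le2$. Let $\lambda_r=2\Gamma^{-r}$. For $0\le r<H$, let $\Pi_r$
be the spectral projection of $R$ for the interval $(\lambda_{r+1},\lambda_r]$,
and let $\Pi_H$ be the one for $[0,\lambda_H]$. We call $r$ the \emph{level},
and write $\Pi_{<r}$, $\Pi_{\le r}$, $\Pi_{\ge r}$ for the corresponding sums.
The range $\cH_0$ of $\Pi_{<H}$ has dimension at most
\begin{equation}\label{eq:dim}
\|R\|_{\HS}^2/\lambda_H^2\le\Gamma^{2H}=(4^sm)^{6j}.
\end{equation}

Split a multiplication operator $a$ into the part that does not lower the level
and the part that does:
\[
U_a=\bigoplus_{r<H}\Pi_{\ge r}\,a\,\Pi_r,\qquad
D_a=\bigoplus_{r<H}\Pi_{<r}\,a\,\Pi_r .
\]
These map $\cH_0$ into the direct sum of $H$ copies of $\cH$, the $r$th summand
going to the $r$th copy. For multiplication operators $a,b$, define an operator
on $\cH_0$ by
\begin{equation}\label{eq:Y}
Y[a,b]=U_a^*U_b-D_b^*D_a
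=\bigoplus_{r<H}\Pi_r\big(ab-a\Pi_{<r}b-b\Pi_{<r}a\big)\Pi_r .
\end{equation}
Since $ab=ba$, the operator $Y[a,b]$ is self-adjoint and $Y[a,b]=Y[b,a]$. The
two terms in the first expression do not have this symmetry separately.
Restoring the index $i$, our kernel is
\begin{equation}\label{eq:K}
K(z,z')=\bigoplus_{i\le s:\ \ell_i\le1}\frac1{L_i}\,Y^{(i)}[F_z,F_{z'}].
\end{equation}
The matrix $M_K(f)$ is thus a difference of two matrix-valued MMDs, each with a
positive definite operator-valued kernel in the sense of \citet{MP05}.

The following picture motivates the subtraction. For an isotropic Gaussian
prior in dimension $d$, with polynomial degree as the level, $U$ and $D$ are
creation and annihilation operators. The term $U^*U$ alone contains a rank-one
kernel for every direction, and its top eigenvalue picks up noise of order $d$.
The commutator cancels these kernels and leaves the identity, whose noise has
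order $\sqrt d$. Splitting multiplication operators in this way, by degree, is
classical \citep{AKS04}, and the resulting matrices resemble those of
\citet{WEM19} and \citet{Hastings20}. Grading by the spectrum of $R$ is what
controls the noise for an arbitrary prior.

\begin{lem}\label{lem:variance}
For $r<H$ and $\Pi\in\{\Pi_{\ge r},\Pi_{<r}\}$,
\[
\big\|\Pi_{\ge r}\,\cL(\Pi_{\le r})\,\Pi_{\ge r}\big\|\le2\Gamma L,\qquad
\big\|\Pi_r\,\cL\big(\Pi\,\cL(\Pi_r)\,\Pi\big)\,\Pi_r\big\|\le3\Gamma L^2 .
\]
\end{lem}

The subtraction cannot cancel the signal on all levels at once, because nothing
is subtracted on the lowest one. The argument is akin to the fact that a
nilpotent matrix is far from normal \citep{Henrici62}.

\begin{lem}\label{lem:signal}
For every $f\in\cF$,
$\lambda_{\max}(Y[X_f,X_f])\ge2^{-H-1}\|X_f\Pi_{<H}\|^2$. If $f$ satisfies
\eqref{eq:seen} for the fixed index $i$, then $\|X_f\Pi_{<H}\|\ge\ell/2$.
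\end{lem}

\section{Empirical Estimates and Hypothesis Tests}\label{sec:tests}

With $\xi_t=F_{Z_t}-F_{W_t}$, each block of the estimate \eqref{eq:Mhat} is an
average of the matrices $Y[\xi_t,\xi_u]/L$ over $t\ne u$. The next lemma bounds
its fluctuations. Here $N$ is the size of the kernel \eqref{eq:K}, and
$\lesssim$ hides an absolute constant.

\begin{lem}\label{lem:noise}
Let $B\ge1$ and $n\ge\Gamma^s$, and put
$\Delta=B\Gamma\log^2(2nN)/n$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ centred
random multiplication operators with $\|\zeta_t\|\le3$ and
$\E\,\zeta_tA\zeta_t\preceq4B\,\cL(A)$ for all $A\succeq0$. Then, for every
fixed multiplication operator $X$,
\[
\E\Big\|\frac1{Ln(n-1)}\sum_{t\ne u}Y[\zeta_t,\zeta_u]\Big\|^2\lesssim\Delta^2,
\qquad
\E\Big\|\frac1{Ln}\sum_tY[X,\zeta_t]\Big\|^2\lesssim
\frac{\|X\Pi_{<H}\|^2}{L}\,\Delta .
\]
\end{lem}

We calibrate the test by resampling. Let $T_0=\lambda_{\max}(\widehat M_K)$ and
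$J=\lceil1/\alpha\rceil$. Obtain each of $T_1,\dots,T_J$ by exchanging $Z_t$
and $W_t$ with probability $1/2$, independently for all $t$ and all resamples,
and recomputing the statistic. The \emph{eigenvalue test} rejects when
$T_0>\max(T_1,\dots,T_J)$. It uses $O(n^2)$ evaluations of $K$ and $J+1$
eigenvalue computations.

\begin{thm}\label{thm:test}
Let $\eta,\alpha,\beta\in(0,1)$ and $B\ge1$. There are constants $C=C(\eta)$
and $C_1=C_1(\eta,\alpha,\beta,B)$ such that, whenever $m=m_k(\cF)<\infty$,
some matrix kernel of size at most $(2m)^{Ck}$ has the following properties.
\begin{enumerate}
\item For every $n\ge2$ and every $P=Q$, the eigenvalue test rejects with
probability at most $\alpha$.
\item If $n\ge C_1C^km^{1+\eta}$, the test rejects with probability at least
$1-\beta$ for all $P,Q$ whose densities are at most $B$ and differ by an
element of $\cF$.
\end{enumerate}
\end{thm}

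For independence testing, let $\cZ=\mathcal X\times\mathcal Y$ and let $\omega$
be a product measure. Suppose that every $f\in\cF$ integrates to zero in each
variable. Then $(1+f)\omega$ has the same marginals as $\omega$, so $m_k(\cF)$
is the benchmark for detecting dependence even with known marginals. From $3n$
observations $(x_t,y_t)$, form $Z_t=(x_t,y_t)$ and $W_t=(x_{n+t},y_{2n+t})$ for
$t\le n$. These are independent samples from $P_{XY}$ and $P_XP_Y$, so
Theorem~\ref{thm:test} gives the following.

\begin{cor}
The resulting test has level $\alpha$ for every product distribution. If
$n\ge C_1C^km_k(\cF)^{1+\eta}$, it has power at least $1-\beta$ whenever the
densities of $P_{XY}$ and $P_XP_Y$ are at most $B$ and differ by an element of
$\cF$.
\end{cor}

In contrast to the kernel behind distance covariance, $K$ need not be a product
of kernels on $\mathcal X$ and $\mathcal Y$.

\section{Gaussian Signal Detection}\label{sec:gauss}

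Suppose now that we observe $y\sim\mathcal N(\theta,I_d/n)$, and test
$\theta=0$ against $\theta\in\Theta$. This model includes spiked matrix and
tensor problems and submatrix detection. The same construction applies.

\begin{thm}\label{thm:gauss}
Let $\eta,\alpha,\beta\in(0,1)$, let $m\ge1$, and let $\Theta$ be any nonempty
subset of the unit ball of $\R^d$. Suppose that a polynomial $S$ of degree $k$
has mean $0$ and variance at most $1$ under $\mathcal N(0,I_d/m)$, and mean at
least $1$ under $\mathcal N(\theta,I_d/m)$ for every $\theta\in\Theta$. Let
$n\ge C_1C^km^{1+\eta}\log(2d)$, where $C=C(\eta)$ and
$C_1=C_1(\eta,\alpha,\beta)$ are suitable constants. Then there is a symmetric
matrix $M(y)$ of size at most $(2m)^{Ck}$, with entries of degree at most two
in $y$, such that thresholding $\lambda_{\max}(M(y))$ has level $\alpha$ and
power at least $1-\beta$ on $\Theta$.
\end{thm}

\section{Conclusion}

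For any class of alternatives with bounded densities, pairwise statistics with
matrix-valued kernels of polynomial size attain the same sample complexity
exponents as statistics of any bounded order. To the extent that low-order
statistics represent efficient procedures, the design of an efficient test
therefore reduces to the choice of a kernel.

Several questions remain open. The factor $C^k$ comes from
Lemma~\ref{lem:signal}, and we do not know whether it can be made polynomial in
$k$. That would extend the result to polylogarithmic order. We also do not know
whether $K$ can be taken diagonal or positive definite. Finally, the kernel
depends on $\cF$ through an equilibrium prior, and we make no claim about the
cost of finding that prior.

\appendix
\section{Appendix}

\subsection{Proofs for the Construction}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $S$ separate $\cF$, and let $\pi$ be any finitely supported prior. The
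likelihood ratio of the mixture is
\[
\sum_{A\subseteq\{1,\dots,m\}}h_A,\qquad
h_A=\int\prod_{t\in A}g(z_t)\,d\pi(g).
\]
The $h_A$ are orthogonal under $\E_0$, and
$\E_0h_A^2=\E\langle g,g'\rangle^{|A|}$. The statistic $S$ is orthogonal to
$h_A$ if $A=\emptyset$ or $|A|>k$. By the Cauchy--Schwarz inequality,
\[
1\le\Big(\int\E_gS\,d\pi(g)\Big)^2
\le\sum_{q=1}^k\binom mq\E\langle g,g'\rangle^q\le e^{m\psi_\pi(2k)}-1 .
\]
(This is the usual low-degree calculation; see \citealp{BBHLS21}.) Hence
\begin{equation}\label{eq:overlap}
\psi_\pi(2k)\ge\frac1{2m}\qquad\text{for every finitely supported }\pi .
\end{equation}

For $\ell>0$, define a bounded map from $\cF$ into a Hilbert space by
\[
\varphi_\ell(f)=(s+2)^{-1/2}\bigoplus_{i=0}^{s+1}
\Big(\frac{f}{\Gamma^i\ell}\Big)^{\otimes2j_i},
\qquad\text{so that}\quad
\langle\varphi_\ell(f),\varphi_\ell(g)\rangle=\frac1{s+2}\sum_{i=0}^{s+1}
\Big(\frac{\langle f,g\rangle}{\Gamma^i\ell}\Big)^{2j_i}.
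\]
Let $\mathcal E(\ell)=\inf_\pi|\int\varphi_\ell\,d\pi|^2$, the infimum being
over finitely supported priors. By \eqref{eq:overlap},
$\mathcal E(\ell)\ge(2m\ell)^{-2k}/(s+2)>0$. For $t\ge1$ the ratio
$\mathcal E(t\ell)/\mathcal E(\ell)$ lies between $t^{-2j_{s+1}}$ and
$t^{-2k}$. So $\mathcal E$ is continuous and takes every positive value. Choose
$\ell_0$ with $\mathcal E(\ell_0)=2$. Then
$\ell_0^{-1}\le2m\sqrt{2(s+2)}\le4^sm=\Gamma^s$.

Let $c$ be the point of least norm in the closed convex hull of
$\varphi_{\ell_0}(\cF)$. Then $|c|^2=2$, and
$\langle c,\varphi_{\ell_0}(f)\rangle\ge2$ for all $f\in\cF$. Choose a finitely
supported $\pi$ with $c_\pi=\int\varphi_{\ell_0}\,d\pi$ so close to $c$ that
\[
|c_\pi|^2\le3,\qquad \langle c_\pi,\varphi_{\ell_0}(f)\rangle\ge1
\quad\text{for all }f\in\cF .
\]
The first inequality gives
$\psi_\pi(2j_i)\le(3(s+2))^{1/(2j_i)}\ell_i\le2\ell_i$ for $1\le i\le s+1$,
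which is the first claim. The second gives \eqref{eq:seen} for some
$i\le s+1$. Since $|\langle f,g\rangle|\le1$, this forces $\ell_i\le1$. As
$\ell_{s+1}\ge\Gamma>1$, we have $i\le s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Put $\epsilon=\Gamma^{-4sj}$. Since $L\ge\Gamma^{-s}$, we have
$\epsilon\le\lambda_H\min(1,L)$. By \eqref{eq:decay},
\[
\cL(R)=L\sum_{q=1}^{4sj}L^{-q}G_q\preceq L(R+\epsilon I).
\]
For $r<H$ we have $\Pi_{\le r}\preceq\Gamma R/\lambda_r$, and therefore
\begin{equation}\label{eq:LP}
\cL(\Pi_r)\preceq\cL(\Pi_{\le r})\preceq
\frac{\Gamma L}{\lambda_r}(R+\epsilon I).
\end{equation}
On the range of $\Pi_{\ge r}$ the operator $R+\epsilon I$ is at most
$2\lambda_r$. This proves the first bound.

Since $\Pi$ commutes with $R$, the right side of \eqref{eq:LP} also dominates
$\Pi\cL(\Pi_r)\Pi$. Applying $\cL$ again gives
\[
\cL\big(\Pi\cL(\Pi_r)\Pi\big)\preceq
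\frac{\Gamma L}{\lambda_r}\big(LR+L\epsilon I+\epsilon I\big).
\]
On the range of $\Pi_r$, each of the three terms in the bracket is at most
$L\lambda_r$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Write $X=X_f$, $\mu=\lambda_{\max}(Y[X,X])$, $\kappa=\|X\Pi_{<H}\|$, and
$u_r=\|\Pi_{\ge r}X\Pi_r\|^2$. The block of $Y[X,X]$ on level $r$ is
\[
\Pi_rX\Pi_{\ge r}X\Pi_r-\Pi_rX\Pi_{<r}X\Pi_r .
\]
We have $\Pi_0\ne0$ because $R\succeq G_0$, and the block on level $0$ is
positive semidefinite. So $\mu\ge0$. For $t<r$ we have
$\|\Pi_rX\Pi_t\|^2\le u_t$, and hence
$\|\Pi_rX\Pi_{<r}X\Pi_r\|\le\sum_{t<r}u_t$. It follows that
\[
u_r\le\mu+\sum_{t<r}u_t\qquad(r<H),
\]
so $u_r\le2^r\mu$ by induction. Therefore
\[
\kappa^2=\Big\|\sum_{r<H}X\Pi_rX\Big\|\le\sum_{r<H}\|X\Pi_r\|^2
\le\sum_{r<H}\Big(u_r+\sum_{t<r}u_t\Big)\le2^{H+1}\mu .
\]

For the second claim, let $v_q=X^q1\in\cH$, which is the function
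$g\mapsto\langle f,g\rangle^q$. For $w\in\cH$ and $q<j$,
\[
\langle w,v_q\rangle_{\cH}^2
=\Big\langle\int w(g)\,g^{\otimes q}\,d\pi(g),\,f^{\otimes q}\Big\rangle^2
\le\langle w,G_qw\rangle_{\cH}\le L^q\langle w,Rw\rangle_{\cH}.
\]
Take $w=\Pi_Hv_q$. Using $L\le\Gamma^3$, $\Gamma\ge4$, $s\ge5$ and
$\ell\ge\Gamma^{-s}$, we get
\[
|\Pi_Hv_q|\le(L^q\lambda_H)^{1/2}\le\big(2\Gamma^{3j-3-3sj}\big)^{1/2}
\le\tfrac12\Gamma^{-sj-j}\le\frac{\ell^j}{2j}.
\]
Since $\|X\|\le1$, we have $\kappa\le1$ and
$|v_{q+1}|\le\kappa|v_q|+|\Pi_Hv_q|$. Starting from $|v_0|=1$, this gives
$|v_j|\le\kappa^j+\ell^j/2$. Condition \eqref{eq:seen} says that
$|v_j|\ge\ell^j$. Hence $\kappa\ge\ell/2$.
\end{proof}

\subsection{Matrix Inequalities}\label{app:tools}

Let $\varepsilon_t,\varepsilon_u'$ be independent random signs, with
$t,u\le n$, and put $\Lambda=\log(2nN)$. We use the matrix Khintchine
inequality \citep[see][]{Tropp16}: for fixed rectangular matrices $A_t$ of rank
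at most $N$,
\begin{equation}\label{eq:NCK}
\E\Big\|\sum_t\varepsilon_tA_t\Big\|^2\lesssim\Lambda\,
\max\Big(\Big\|\sum_tA_tA_t^*\Big\|,\Big\|\sum_tA_t^*A_t\Big\|\Big).
\end{equation}
The ambient dimensions do not enter, since the rows, and likewise the columns,
of all the $A_t$ span a space of dimension at most $nN$. We also need three
standard facts, whose short proofs we recall.

First, if $V_t\succeq0$ are independent, with rank at most $N$ and norm at most
$c$, then
\begin{equation}\label{eq:Rud}
\Big(\E\Big\|\sum_tV_t\Big\|^2\Big)^{1/2}\lesssim
\Big\|\sum_t\E V_t\Big\|+c\Lambda .
\end{equation}
Indeed, by symmetrization and \eqref{eq:NCK}, the left side $x$ satisfies
$x\le\|\sum_t\E V_t\|+O(\sqrt{c\Lambda x})$ \citep{Rudelson99}.

Second, let $Y_{tu}$ be fixed symmetric matrices of size at most $N$, and let
$\mathbf Y=(Y_{tu})$ be the block matrix they form. Then
\begin{equation}\label{eq:chaos}
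\E\Big\|\sum_{t,u}\varepsilon_t\varepsilon'_uY_{tu}\Big\|^2\lesssim
\Lambda^2\max\Big(\Big\|\sum_{t,u}Y_{tu}^2\Big\|,\|\mathbf Y\|^2\Big).
\end{equation}
Applying \eqref{eq:NCK} to $\varepsilon$ bounds the left side by a multiple of
$\Lambda\,\E\|\sum_u\varepsilon_u'C_u\|^2$, where $C_u$ is the $u$th block
column of $\mathbf Y$. A second application gives \eqref{eq:chaos}
\citep{HP93,MW19}. Both \eqref{eq:NCK} and \eqref{eq:chaos} also hold with
standard Gaussian variables in place of signs.

Third, if the $\zeta_t$ are independent and centred, $(\zeta_u')$ is an
independent copy, and $Y$ is bilinear, then
\begin{equation}\label{eq:dec}
\E\Big\|\sum_{t\ne u}Y[\zeta_t,\zeta_u]\Big\|^2\lesssim
\E\Big\|\sum_{t,u}\varepsilon_t\varepsilon_u'Y[\zeta_t,\zeta_u']\Big\|^2 .
\end{equation}
To see this, write the sum on the left as four times the average of
$\sum_{t\in A,u\notin A}$ over all subsets $A$. Replace $\zeta_u$ by
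$\zeta_u'$, add the missing terms, which have conditional mean zero, and
symmetrize twice \citep[see][]{dlPG99}.

\subsection{Proofs for the Tests}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $(\zeta_u')$ be an independent copy of $(\zeta_t)$. Write
$U_t=U_{\zeta_t}$, $D_t=D_{\zeta_t}$, and
\[
\Xi=\Big\|\sum_tU_tU_t^*\Big\|+\Big\|\sum_tD_t^*D_t\Big\|,
\]
with primes for the copy. Put $\tau=nB\Gamma L\Lambda$. Since $nL\ge1$, we have
$\tau\ge\Lambda$. The blocks of $U_tU_t^*$ and $D_t^*D_t$ are
$\Pi_{\ge r}\zeta_t\Pi_r\zeta_t\Pi_{\ge r}$ and
$\Pi_r\zeta_t\Pi_{<r}\zeta_t\Pi_r$. The first bound of
Lemma~\ref{lem:variance}, followed by \eqref{eq:Rud}, therefore gives
\begin{equation}\label{eq:Xi}
\|\E U_tU_t^*\|+\|\E D_t^*D_t\|\le16B\Gamma L,\qquad \E\,\Xi^2\lesssim\tau^2 .
\end{equation}
For multiplication operators $a,b$, equation \eqref{eq:Y} gives
\begin{equation}\label{eq:Ysq}
Y[a,b]^2=Y[a,b]\,Y[a,b]^*\preceq2U_a^*U_bU_b^*U_a+2D_b^*D_aD_a^*D_b .
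\end{equation}
Both $\|U_a\|$ and $\|D_a\|$ are at most $\|a\Pi_{<H}\|$. So for fixed $a$,
\begin{equation}\label{eq:row}
\Big\|\sum_tY[a,\zeta_t]^2\Big\|\le2\|a\Pi_{<H}\|^2\,\Xi,\qquad
\big\|\E\,Y[a,\zeta_t]^2\big\|\le32\|a\Pi_{<H}\|^2B\Gamma L .
\end{equation}
By the symmetry of $Y$, these bounds hold whichever argument is fixed. This is
where the subtraction in \eqref{eq:Y} is needed.

\emph{The linear sum.} By symmetrization, \eqref{eq:NCK}, \eqref{eq:row} and
\eqref{eq:Xi},
\[
\E\Big\|\sum_tY[X,\zeta_t]\Big\|^2\lesssim\Lambda\|X\Pi_{<H}\|^2\tau .
\]
Since $\Lambda\tau=n^2L\Delta$, this is the second claim.

\emph{The quadratic sum.} Put
$Y_{tu}=Y[\zeta_t,\zeta_u']=U_t^*U_u'-D_u'^*D_t$. By \eqref{eq:dec} and
\eqref{eq:chaos}, it suffices to show that $\E\|\mathbf Y\|^2\lesssim\tau^2$
and $\E\|\sum_{t,u}Y_{tu}^2\|\lesssim\tau^2$.

Let $\sum_t|v_t|^2=\sum_u|w_u|^2=1$. Then
\[
\sum_{t,u}\langle v_t,Y_{tu}w_u\rangle
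=\Big\langle\sum_tU_tv_t,\sum_uU_u'w_u\Big\rangle
-\sum_{t,u}\langle D_u'v_t,D_tw_u\rangle .
\]
By the Cauchy--Schwarz inequality, the two terms have absolute values at most
\[
\Big\|\sum_tU_tU_t^*\Big\|^{1/2}\Big\|\sum_uU_u'U_u'^*\Big\|^{1/2}
\quad\text{and}\quad
\Big\|\sum_uD_u'^*D_u'\Big\|^{1/2}\Big\|\sum_tD_t^*D_t\Big\|^{1/2}.
\]
Hence $\|\mathbf Y\|^2\le\Xi\,\Xi'$, and $\E\|\mathbf Y\|^2\lesssim\tau^2$.

Conditionally on $(\zeta_t)$, the matrices $V_u=\sum_tY_{tu}^2$ are
independent. They have norm at most $18\,\Xi$, by \eqref{eq:row} with
$a=\zeta_u'$. Let $\E'$ denote expectation over the copy. By \eqref{eq:Rud},
\[
\E'\Big\|\sum_{t,u}Y_{tu}^2\Big\|\lesssim\Big\|\sum_t\bar V_t\Big\|+\Lambda\,\Xi,
\qquad \bar V_t=n\,\E'Y_{t1}^2 .
\]
The $\bar V_t$ are independent, and $\|\bar V_t\|\lesssim\tau$ by
\eqref{eq:row} with $a=\zeta_t$. For $a=\zeta_t$ and $b=\zeta_1'$, the blocks
on the right of \eqref{eq:Ysq} are
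\[
2\,\Pi_ra\Pi_{\ge r}b\Pi_rb\Pi_{\ge r}a\Pi_r
+2\,\Pi_rb\Pi_{<r}a\Pi_ra\Pi_{<r}b\Pi_r .
\]
The second bound of Lemma~\ref{lem:variance} thus gives
$\|\sum_t\E\bar V_t\|\lesssim n^2B^2\Gamma L^2\le\tau^2$. One more application
of \eqref{eq:Rud} yields
$\E\|\sum_{t,u}Y_{tu}^2\|\lesssim\tau^2+\Lambda\tau\lesssim\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:test}]
Take $s=\lceil5/\eta\rceil$ and the kernel \eqref{eq:K}. By \eqref{eq:dim}, its
size satisfies $N\le(s+1)(4^sm)^{6j_s}\le(2m)^{Ck}$. Every block has
$H\le H_*:=3sj_s$, and $H_*=O_\eta(k)$. Let $A$ be a large absolute constant,
and suppose that
\begin{equation}\label{eq:n}
n\ge\frac{A\,s\,4^{H_*}B\,\Gamma^{s+3}\log^2(2nN)}{\alpha\beta}.
\end{equation}
Since $\Gamma^{s+3}\le4^{s+3}m^{1+3\eta/5}$, this holds for all
$n\ge C_1C^km^{1+\eta}$, with suitable $C$ and $C_1$.

Let $f\in\cF$, and consider the block $i$ given by Lemma~\ref{lem:prior}. Put
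$x=\|X_f\Pi_{<H}\|^2/L$. By Lemma~\ref{lem:signal} and \eqref{eq:n},
\begin{equation}\label{eq:x}
\lambda_{\max}\big(Y[X_f,X_f]/L\big)\ge2^{-H_*-1}x,\qquad
x\ge\frac{\ell}{8\Gamma^2}\ge\frac{1}{8\Gamma^{s+2}}
\ge\frac{A\,s\,4^{H_*}}{8\alpha\beta}\,\Delta .
\end{equation}

Let $P,Q$ have densities at most $B$. The operators $\xi_t=F_{Z_t}-F_{W_t}$
have norm at most $2$, and for $V\succeq0$,
\[
\E\,\xi_tV\xi_t\preceq2\E F_{Z_t}VF_{Z_t}+2\E F_{W_t}VF_{W_t}
\preceq4B\,\cL(V).
\]
If $P=Q=\omega$, the $\xi_t$ are centred. Lemma~\ref{lem:noise}, summed over
the at most $s+1$ blocks, gives $\delta_n(K)\lesssim s\Delta$. By \eqref{eq:x},
$\gamma_K(f)>\delta_n(K)$ when $A$ is large. Taking $B=1$ and
$\alpha=\beta=1/2$, and enlarging $C$, proves Theorem~\ref{thm:main}.

If $P=Q$, the variables $T_0,\dots,T_J$ are exchangeable. The test then rejects
with probability at most $1/(J+1)\le\alpha$.

Now let the densities of $P$ and $Q$ differ by $f$, so that $\E\xi_t=X_f$. The
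operators $\zeta_t=\xi_t-X_f$ satisfy the hypotheses of Lemma~\ref{lem:noise}.
Block $i$ of $\widehat M_K$ equals
\[
\frac1LY[X_f,X_f]+\frac2{Ln}\sum_tY[X_f,\zeta_t]
+\frac1{Ln(n-1)}\sum_{t\ne u}Y[\zeta_t,\zeta_u].
\]
By Markov's inequality and \eqref{eq:x}, with probability at least $1-\beta/2$,
\[
T_0\ge2^{-H_*-1}x-O\big(\beta^{-1/2}(\sqrt{x\Delta}+\Delta)\big)
\ge2^{-H_*-2}x .
\]
Resampling replaces $\xi_t$ by $\varepsilon_t\xi_t$. These operators are
centred and also satisfy the hypotheses of Lemma~\ref{lem:noise}. Since
$J\le2/\alpha$, with probability at least $1-\beta/2$ we have
\[
\max(T_1,\dots,T_J)\lesssim\frac{s\Delta}{\sqrt{\alpha\beta}} .
\]
By \eqref{eq:x}, the maximum is then less than $2^{-H_*-2}x$ when $A$ is large.
So the test rejects with probability at least $1-\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $K$ have size at most $N$ and separate $\cF$ at sample size $n$. Let
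$\tilde K$ be $K$ centred under $\omega$ in each variable. Centring changes
neither $M_K(f)$ nor $\widehat M_K$. Put
$\sigma^2=\|\iint\tilde K^2\,d\omega\,d\omega\|$, which is positive because
$\gamma_K(f)>0$. Under $P=Q=\omega$ all cross terms in $\E\widehat M_K^2$
vanish, so
\begin{equation}\label{eq:sigma}
\delta_n(K)^2\ge\|\E\widehat M_K^2\|=\frac{8\sigma^2}{n(n-1)}
\ge\frac{\sigma^2}{n^2}.
\end{equation}
Let
\[
h(z_1,\dots,z_{2p})=\Tr\big[\tilde K(z_1,z_2)\cdots\tilde K(z_{2p-1},z_{2p})\big].
\]
Using $(\Tr V)^2\le N\Tr VV^*$ and integrating one factor at a time, we find
$\int h^2\le N^2\sigma^{2p}$. Let $S$ be the U-statistic on $m$ observations
whose kernel is the symmetrization of $h$. It has order $2p$ and is completely
degenerate under $\omega$. Thus $\E_0S=0$, and for $m\ge2pN^{1/p}n$,
\[
\E_0S^2\le N^2\sigma^{2p}\Big/\binom m{2p}
\le N^2\sigma^{2p}(2p/m)^{2p}\le(\sigma/n)^{2p}.
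\]
Since $p$ is even, $\E_fS=\Tr M_K(f)^p\ge\gamma_K(f)^p\ge(\sigma/n)^p$. So
$(n/\sigma)^pS$ separates $\cF$.
\end{proof}

\subsection{The Gaussian Model}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For a finitely supported prior on $\Theta$, the degree-$q$ Hermite component of
the likelihood ratio at noise level $1/m$ has squared norm
$m^q\E\langle g,g'\rangle^q/q!$. The hypothesis on $S$ therefore gives
\eqref{eq:overlap}, and Lemma~\ref{lem:prior} holds for $\Theta$.

For $z\in\R^d$, let $F_z$ be multiplication by $g\mapsto\langle z,g\rangle$.
Put $X_\theta=F_\theta$, $E_t=F_{e_t}$ for the standard basis $(e_t)$, and
$\cL(V)=\sum_{t\le d}E_tVE_t$. As before, $\cL$ preserves order,
$\cL(I)\preceq I$, $\cL(G_q)=G_{q+1}$ and $\|X_\theta\|\le1$. The construction
and Lemmas~\ref{lem:variance} and~\ref{lem:signal} therefore apply unchanged.
Let $M(y)$ be the direct sum, over the indices in \eqref{eq:K}, of
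\[
\frac1L\Big(Y[F_y,F_y]-\frac1n\sum_tY[E_t,E_t]\Big).
\]
Write $y=\theta+w/\sqrt n$ with $w$ standard Gaussian. Each block equals
\[
\frac1LY[X_\theta,X_\theta]+\frac2{L\sqrt n}\sum_tw_tY[X_\theta,E_t]
+\frac1{Ln}\big(Y[F_w,F_w]-\E Y[F_w,F_w]\big).
\]
If $w'$ is an independent copy of $w$, then
$Y[F_w,F_w]-Y[F_{w'},F_{w'}]=Y[F_{w+w'},F_{w-w'}]$ has the law of
$2Y[F_w,F_{w'}]$. By Jensen's inequality, the last term is thus controlled by
the Gaussian form of \eqref{eq:chaos}, with $Y_{tu}=Y[E_t,E_u]$ and
$\Lambda=\log(2dN)$.

Apply the deterministic estimates in the proof of Lemma~\ref{lem:noise}, with
$E_t$ in place of both $\zeta_t$ and $\zeta_t'$. Together with
Lemma~\ref{lem:variance}, they give
\[
\|\mathbf Y\|\le\Xi\le4\Gamma L,\qquad
\Big\|\sum_{t,u}Y_{tu}^2\Big\|\le12\Gamma L^2,\qquad
\Big\|\sum_tY[X_\theta,E_t]^2\Big\|\le8\Gamma L\|X_\theta\Pi_{<H}\|^2 .
\]
Put $\Delta=\Gamma\Lambda/n$ and $x=\|X_\theta\Pi_{<H}\|^2/L$. The linear and
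quadratic terms have root mean square norms $O(\sqrt{x\Delta})$ and
$O(\Delta)$. The assumed lower bound on $n$ gives \eqref{eq:x} for the block
assigned to $\theta$.

Under the null, $\lambda_{\max}(M(y))$ exceeds $A_0s\Delta/\sqrt\alpha$ with
probability at most $\alpha$, for an absolute constant $A_0$. Under
$\theta\in\Theta$, it is at least $2^{-H_*-2}x$ with probability at least
$1-\beta$. By \eqref{eq:x}, this exceeds the threshold when $A$ is large.
\end{proof}

\end{document}
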